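# SpaRCS Revisited: Counterexamples and a Short Proof of a Corrected Convergence Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We examine the guarantee stated by Waters, Sankaranarayanan and Baraniuk for SpaRCS, a greedy method for recovering a low-rank matrix $L$ and a sparse matrix $S$ from $y=\mathcal A(L+S)+e$. The guarantee is false, so it cannot be proved at full strength. It fails at the first iteration for every admissible operator, and its hypotheses do not even ensure that the measurements determine $L+S$. We give short proofs of corrected statements. The unchanged algorithm satisfies the original inequalities at every iteration where two cross terms are small. A row-wise convex projection then removes all assumptions on the iterates. Given a mixed isometry condition and a sparsity bound of optimal order, adding this projection makes SpaRCS converge exponentially, and a gradient variant satisfies the original inequalities with the original constants.

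## 1 Introduction

Video and hyperspectral data often consist of a few global patterns and a small number of local anomalies. A compressive sensor observing such data records
$$y=\mathcal A(L+S)+e,\qquad \operatorname{rank}L\le r,\quad \|S\|_0\le K,$$
where $\mathcal A:\mathbb R^{N_1\times N_2}\to\mathbb R^p$ is linear, $e$ is noise, and $r,K\ge1$. SpaRCS [15] produces estimates $\hat L_k,\hat S_k$ by running ADMiRA [9] and CoSaMP [11] side by side. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and set
$$N=\min(N_1,N_2),\qquad \ell_k=\|L-\hat L_k\|,\qquad s_k=\|S-\hat S_k\|.$$

**The stated guarantee:** Theorem 3.3 of [15] assumes that $L$ is uniformly bounded (Definition 3.1 below) and that the restricted isometry constants of $\mathcal A$ satisfy
$$\delta_{4K}\le0.075,\qquad \delta^*_{4r}\le0.04.\tag{1}$$
It concludes that
$$\ell_k\le0.479\,\ell_{k-1}+0.470\,s_{k-1}+6.68\|e\|,\tag{2}$$
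$$s_k\le0.324\,s_{k-1}+0.474\,\ell_{k-1}+6.88\|e\|.\tag{3}$$

**A counterexample:** Take $\mathcal A$ to be the identity, $e=0$ and $r=K=1$. Let $S$ be the matrix unit $E_{11}$. Let $L$ be square, zero on the first row and column, and constant elsewhere, with $\|L\|=1/2$. The best rank-one and best one-sparse approximations of $L+S$ both equal $S$, and SpaRCS returns $\hat L_1=\hat S_1=S$. Thus $\ell_1>1$, whereas (2) asserts $\ell_1\le0.7095$.

**Contributions:** Proposition 3.2 shows that this failure is general. We therefore prove two substitutes for the stated theorem. Theorem 3.4 keeps the algorithm and the constants, but adds a hypothesis on the iterates. Theorem 3.6 assumes nothing about the iterates, but modifies the algorithm and adds two hypotheses on the problem. No result of [15] is used.

## 2 Background

**Restricted isometries:** Call $\mathcal A$ a $\delta$-isometry on a set if $\big|\|\mathcal AX\|^2-\|X\|^2\big|\le\delta\|X\|^2$ there. The least such $\delta$ is $\delta_m$ for $m$-sparse matrices and $\delta_m^*$ for matrices of rank at most $m$. If $\mathcal A$ is a $\delta$-isometry on a subspace containing $X$ and $Z$, polarization gives
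$$|\langle\mathcal AX,\mathcal AZ\rangle-\langle X,Z\rangle|\le\delta\|X\|\|Z\|.\tag{4}$$
The *mixed constant* $\theta_m$ is the least number such that
$$|\langle\mathcal AX,\mathcal AZ\rangle-\langle X,Z\rangle|\le\theta_m\|X\|\|Z\|\quad\text{whenever }\operatorname{rank}X\le2r,\ \|Z\|_0\le m.\tag{5}$$
This is the least squares case of the structural Lipschitz condition of Zhang, Wang and Gu [16].

**Earlier analyses of SpaRCS:** The version of [15] discussed here defers its proofs to a technical report, which we have not seen. The abstract in the published proceedings claims convergence only empirically, and [16] describes SpaRCS as having no guarantee. The ambiguity of $E_{11}$ is classical [2, 4], but we know of no earlier explicit refutation of (2).

The closest work is that of Kyrillidis and Cevher [8]. They give recursions like (2)–(3), with smaller constants, for a variant that selects fewer atoms. They require every iterate to satisfy Lemma 3.2 of [15], and they note that they cannot ensure this. Theorem 3.4 is conditional in the same way. Its proof replaces their calculations with differences of subspaces by one expanded square and Pythagoras' theorem.

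**Recovery algorithms:** The division of the analysis into identification, least squares and pruning comes from Needell and Tropp [11]. Tirer and Giryes [13] already treat sparsity and rank in a single argument. Inequality (8) below is the standard argument [6, Ch. 6] for iterative hard thresholding [1, 7].

Alternating thresholded gradient steps appear in [8, 12, 16]. The method of Tanner and Vary [12] calls for a projection onto the nonconvex set of incoherent rank-$r$ matrices. The guarantee in [16] allows more nonzeros than ours if they are spread over rows and columns, but it depends on the condition number of $L$.

Our flattening map is related to the row-wise projections of matrix factors in [5, 14]. Chai and Fan [3] proved that the difference of two incoherent matrices has small entries. Lemma 3.5 obtains such a bound when one of the two matrices starts out arbitrary.

## 3 SpaRCS: failure and repair of the guarantee

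### 3.1 Algorithm

We treat both components at once. For the low-rank component, the *size* of a matrix is its rank, $m=r$, and its *atoms* are the matrices $u_jv_j^T$ of an SVD. For the sparse component, size is the number of nonzeros, $m=K$, and atoms are matrix units. In both cases size is subadditive, and keeping the $j$ leading atoms of $G$ gives a nearest matrix $H_j(G)$ of size at most $j$.

Given data $b$ and an estimate $X_0$ of size at most $m$, define $\operatorname{step}(b,X_0)$ as follows.

1. Form the proxy $P=\mathcal A^*(b-\mathcal AX_0)$.
2. Let $\mathcal V$ be the span of the $2m$ leading atoms of $P$ and the at most $m$ atoms retained with $X_0$.
3. Let $B$ minimize $\|b-\mathcal AB\|$ over $\mathcal V$.
4. Return $H_m(B)$ and retain its atoms.

A cheaper alternative is $\operatorname{grad}(b,X_0)=H_m(X_0+P)$.

For a parameter $\alpha>0$, let $\operatorname{flat}(X)$ be the point nearest to $X$ in the compact convex set
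$$\mathcal C_X=\{RX:\ R\in\mathbb R^{N_1\times N_1},\ \text{every row of }R\text{ has norm at most }\alpha\}.$$

Each algorithm below starts from $\hat L_0=\hat S_0=0$ with no retained atoms.

**Algorithm 1 (SpaRCS [15]).**
$$\hat L_k=\operatorname{step}(y-\mathcal A\hat S_{k-1},\hat L_{k-1}),\qquad \hat S_k=\operatorname{step}(y-\mathcal A\hat L_{k-1},\hat S_{k-1}).$$

**Algorithm 2 (SpaRCS with flattening).**
$$\hat L_k=\operatorname{step}(y-\mathcal A\hat S_{k-1},\hat L_{k-1}),\qquad \hat S_k=\operatorname{step}(y-\mathcal A\operatorname{flat}(\hat L_{k-1}),\hat S_{k-1}).$$

**Algorithm 3 (gradient variant, sparse update first).**
$$\hat S_k=\operatorname{grad}(y-\mathcal A\operatorname{flat}(\hat L_{k-1}),\hat S_{k-1}),\qquad \hat L_k=\operatorname{grad}(y-\mathcal A\hat S_k,\hat L_{k-1}).$$

### 3.2 Performance guarantees

**Definition 3.1 (as in [15]).** A matrix is *uniformly bounded* with constant $\mu_B$ if it has a compact SVD whose singular vectors have all entries at most $\sqrt{\mu_B/N}$ in magnitude.

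We first record the obstacles that any correct theorem must avoid.

**Proposition 3.2 (Counterexamples).** *Let $e=0$ and $N_1=N_2=N$.*

*(a) Fix any $\mathcal A$ satisfying (1), any $L$, and any $(K-1)$-sparse $S'$. For $S=tE_{11}+S'$ with $t$ large, SpaRCS violates (2) at $k=1$.*

*(b) Let $\mathcal A$ be the identity, and let $S$ have rank $r$ and exactly $K$ nonzeros. Let $L$ have rank $r$ and vanish on all rows and columns that $S$ meets. Suppose that $\|L\|$ is less than every nonzero singular value of $S$ and every nonzero $|S_{ij}|$. Then SpaRCS has $\hat L_k=S$ for odd $k$ and $\hat L_k=L$ for even $k\ge2$.*

*(c) If $N\ge K\ge10^4r$ and $K$ is even, some $\mathcal A$ satisfying (1) gives identical measurements for two pairs $(L,S)$ with $\mu_B=1$ and different sums.*

*(d) If $r$ is a power of two and $N\ge rK$, two distinct rank-$r$ matrices with $\mu_B=N/(rK)$ can differ in only $K$ entries.*

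Parts (a)–(c) include the regime $N\gg K\gg r$ considered in [15]. In (b), Hadamard singular vectors give $\mu_B\le2$ whenever $N-K$ is a power of two and $N\ge2K$.

The analysis of SpaRCS rests on one lemma.

**Lemma 3.3 (Greedy step).** *Let $X,X_0$ have size at most $m$, and let $b=\mathcal AX+n$. Suppose that $\mathcal A$ is a $\delta$-isometry on matrices of size at most $4m$, with $\delta\le0.075$. Put $\mathcal W=\mathcal V+\operatorname{span}(X)$, and let $\nu$ be the norm of the orthogonal projection of $n$ onto $\mathcal A\mathcal W$. Then*
$$\|\operatorname{step}(b,X_0)-X\|\le4.32\,\delta\,\|X-X_0\|+5\nu.$$

**Theorem 3.4 (Conditional guarantee for SpaRCS).** *Assume (1). Let $\mathcal W_L,\mathcal W_S$ be the spaces $\mathcal W$ for $X=L$ and $X=S$ at iteration $k$ of Algorithm 1. Suppose that*
$$\begin{aligned}|\langle\mathcal A(S-\hat S_{k-1}),\mathcal AW\rangle|&\le0.09\,s_{k-1}\|W\|&&(W\in\mathcal W_L),\\ |\langle\mathcal A(L-\hat L_{k-1}),\mathcal AW\rangle|&\le0.09\,\ell_{k-1}\|W\|&&(W\in\mathcal W_S).\end{aligned}\tag{6}$$
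*Then (2) and (3) hold at that iteration. More precisely,*
$$\ell_k\le0.173\,\ell_{k-1}+0.468\,s_{k-1}+5\|e\|,\qquad s_k\le0.324\,s_{k-1}+0.468\,\ell_{k-1}+5\|e\|.$$

Condition (6) does not follow from uniform boundedness of $L$, because the iterates need not inherit that property. The next lemma handles arbitrary iterates. From now on, $\alpha=\sqrt{\mu_Br/N}$.

**Lemma 3.5 (Flattening).** *Let $L$ and $X$ have rank at most $r$, with $L$ uniformly bounded. Then $Y=\operatorname{flat}(X)$ has rank at most $r$, and*
$$\|L-Y\|\le\sqrt2\,\|L-X\|,\qquad \max_{i,j}|(L-Y)_{ij}|\le(1+\sqrt2)\,\alpha\|L-X\|.$$
*Consequently, every $m$-sparse $Z$ satisfies*
$$|\langle\mathcal A(L-Y),\mathcal AZ\rangle|\le\beta_m\|L-X\|\|Z\|,\qquad \beta_m=\sqrt2\,\theta_m+(1+\sqrt2)\,\alpha\sqrt m.\tag{7}$$

**Theorem 3.6 (Guarantee with no assumption on the iterates).** *Assume (1), and let $L$ be uniformly bounded with constant $\mu_B$.*

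*(i) If $\theta_{2K}\le0.04$ and $N\ge10^4\mu_BrK$, then Algorithm 3 satisfies (2) and (3) for every $k\ge1$. More precisely,*
$$\ell_k\le0.466\,\ell_{k-1}+0.318\,s_{k-1}+6.45\|e\|,\qquad s_k\le0.15\,s_{k-1}+0.182\,\ell_{k-1}+2.08\|e\|.$$

*(ii) If $\theta_{4K}\le0.005$ and $N\ge10^6\mu_BrK$, then Algorithm 2 satisfies, for every $k\ge1$,*
$$\ell_k+10s_k\le0.85\,(\ell_{k-1}+10s_{k-1})+55\|e\|.$$

Adding the two inequalities in (i) and iterating gives
$$\ell_k+s_k\le0.65^k(\|L\|+\|S\|)+25\|e\|.$$

Proposition 3.2 accounts for the differences from [15]. By (a) and (b), the algorithm must change. By (c), every algorithm needs some hypothesis on $\mathcal A$ beyond (1). By (d), the condition $N\gtrsim\mu_BrK$ is necessary up to its constant.

**Computational cost:** Flattening acts on each row separately. If $X=U\Sigma V^T$ is a compact SVD, a Lagrange multiplier calculation shows that row $i$ of $\operatorname{flat}(X)$ is $\sum_jc_j\sigma_jv_j^T$, where
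$$c_j=\frac{U_{ij}\,\sigma_j^2}{\sigma_j^2+\lambda_i}$$
and $\lambda_i\ge0$ is the least value giving $\|c\|\le\alpha$. The SVD is already available, so each row requires at most one monotone scalar equation. Algorithms 2 and 3 take $\mu_B$ as an input.

### 3.3 Proofs

One inequality serves for both kinds of update. Let $b=\mathcal AX+n$ and $G=X_0+\mathcal A^*(b-\mathcal AX_0)$, so that
$$G-X=(\mathcal A^*\mathcal A-I)(X-X_0)+\mathcal A^*n.$$
Suppose that $\|G-Z\|\le\|G-X\|$ and that $\mathcal A$ is a $\delta$-isometry on $\operatorname{span}(X,X_0,Z)$. Put $D=Z-X$. Expanding the square and applying (4) gives
$$\|D\|^2\le2\langle G-X,D\rangle\le2\delta\|X-X_0\|\|D\|+2\langle n,\mathcal AD\rangle.\tag{8}$$

**Proof of Lemma 3.3.** Every element of $\mathcal W$ has size at most $4m$. Put $d=\|X-X_0\|$ and $Z=X_0+H_{2m}(P)\in\mathcal V$. Since $X-X_0$ has size at most $2m$,
$$\|G-Z\|=\|P-H_{2m}(P)\|\le\|P-(X-X_0)\|=\|G-X\|.$$
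As $Z-X\in\mathcal W$, inequality (8) yields $\|Z-X\|\le2\delta d+2\sqrt{1+\delta}\,\nu$.

Let $\Pi$ be the orthogonal projection onto $\mathcal A\mathcal V$. Then $\mathcal AB=\Pi b$ and $\Pi\mathcal AZ=\mathcal AZ$, so
$$\mathcal A(B-X)=\Pi n+(I-\Pi)\mathcal A(Z-X).$$
The two terms are orthogonal, and therefore
$$(1-\delta)\|B-X\|^2\le\nu^2+(1+\delta)\|Z-X\|^2.$$
Finally, $\|H_m(B)-B\|\le\|X-B\|$. Combining these bounds by the triangle inequality,
$$\|H_m(B)-X\|\le2\|B-X\|\le4\sqrt{\frac{1+\delta}{1-\delta}}\;\delta d+2\sqrt{\frac{1+4(1+\delta)^2}{1-\delta}}\;\nu\le4.32\,\delta d+5\nu.\qquad\blacksquare$$

**Proof of Theorem 3.4.** Apply Lemma 3.3 with $X=L$, $\delta=0.04$ and $n=\mathcal A(S-\hat S_{k-1})+e$. Since $\|W\|\le\|\mathcal AW\|/\sqrt{0.925}$ on $\mathcal W_L$, condition (6) gives
$$5\nu\le\frac{0.45}{\sqrt{0.925}}\,s_{k-1}+5\|e\|\le0.468\,s_{k-1}+5\|e\|.$$
For the second inequality, exchange the two components and take $\delta=0.075$. $\blacksquare$

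**Proof of Lemma 3.5.** Let $Q_1,Q_2$ be the orthogonal projections onto the column and row spaces of $L$. By uniform boundedness, their rows and columns have norm at most $\alpha$. Put $F=L-X$, and write $Y=RX$ with the rows of $R$ of norm at most $\alpha$. In particular, $\operatorname{rank}Y\le r$.

We have $Q_1X\in\mathcal C_X$, and projection onto a convex set is nonexpansive. Thus $\|Y-Q_1X\|\le\|X-Q_1X\|=\|(I-Q_1)F\|$. Since $L-Q_1X=Q_1F$,
$$\|L-Y\|\le\|Q_1F\|+\|(I-Q_1)F\|\le\sqrt2\,\|F\|.$$
Because $L(I-Q_2)=0$, we also have
$$L-Y=(L-Y)Q_2+RF(I-Q_2).\tag{9}$$
By Cauchy–Schwarz, the entries of the two terms have magnitude at most $\alpha\|L-Y\|$ and $\alpha\|F\|$, respectively. This proves the entrywise bound. To obtain (7), apply (5) to $L-Y$ and $Z$, and use $\sum_{i,j}|Z_{ij}|\le\sqrt m\,\|Z\|$. $\blacksquare$

**Proof of Theorem 3.6.** (i) Here $\alpha\sqrt K\le0.01$, so $\beta_{2K}\le0.091$. Each update has the form $Z=H_m(G)$, so (8) applies to it.

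In the sparse update, $n=\mathcal A(L-\operatorname{flat}(\hat L_{k-1}))+e$ and $D$ is $2K$-sparse. By (7) and (8),
$$s_k\le2\big(0.075\,s_{k-1}+0.091\,\ell_{k-1}+\sqrt{1.075}\,\|e\|\big),$$
which gives the bound on $s_k$. In the low-rank update, $n=\mathcal A(S-\hat S_k)+e$. By (8) and Cauchy–Schwarz,
$$\ell_k\le0.08\,\ell_{k-1}+2\sqrt{1.04}\,\big(\sqrt{1.075}\,s_k+\|e\|\big)\le0.08\,\ell_{k-1}+2.12\,s_k+2.04\|e\|.$$
Substituting the bound on $s_k$ gives the bound on $\ell_k$.

(ii) Here $\beta_{4K}\le0.012$. In the low-rank update, $\nu\le\|n\|\le\sqrt{1.075}\,s_{k-1}+\|e\|$. In the sparse update, (7) gives $\nu\le0.012\,\ell_{k-1}/\sqrt{0.925}+\|e\|$. By Lemma 3.3,
$$\ell_k\le0.173\,\ell_{k-1}+5.19\,s_{k-1}+5\|e\|,\qquad s_k\le0.324\,s_{k-1}+0.063\,\ell_{k-1}+5\|e\|.$$
Add ten times the second inequality to the first. $\blacksquare$

**Proof of Proposition 3.2.** (a) Apply Lemma 3.3 to the first low-rank update, with $X=tE_{11}$, $X_0=0$ and $n=\mathcal A(L+S')$. It gives $\|\hat L_1-tE_{11}\|\le0.173\,t+5\|n\|$. Hence $\ell_1\ge0.827\,t-O(1)$ as $t\to\infty$, while the right side of (2) is $0.470\,t+O(1)$.

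(b) Call a matrix *small* if it has norm at most $\|L\|$ and vanishes on the rows and columns that $S$ meets. Suppose that $\hat L_{k-1}\in\{0,L\}$, and that the proxy and the data of both updates each equal $S$ plus a small matrix. This holds at $k=1$.

In either update, the $m$ leading atoms of the proxy are then atoms of $S$. The other selected or retained atoms lie outside the support of $S$ in the sparse case. In the low-rank case, their row and column spaces are orthogonal to those of $S$. So $B-S$ is a combination of these other atoms with norm at most $\|L\|$, and pruning removes it. Thus $\hat L_k=\hat S_k=S$.

At iteration $k+1$, both updates have data $L$. The proxy is $L-S$, and the span of its $2r$ atoms contains $L$. So $\hat L_{k+1}=L$, and $\hat S_{k+1}=C$ is obtained by zeroing some entries of $L$. At iteration $k+2$, the proxy is $S-C$ and the data are $S+(L-C)$ and $S$. The initial supposition holds again, and induction applies. The residual always has norm at least $\|S\|$, so no smaller stopping tolerance is ever reached.

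(c) Let $L_0$ have all entries $1/N$. Let $S_0$ be diagonal, with $K/2$ entries $K^{-1/2}$, another $K/2$ entries $-K^{-1/2}$, and zeros elsewhere. These two matrices are orthonormal. Define
$$\mathcal AX=X+\langle X,L_0\rangle(S_0-L_0),\qquad\text{so that}\qquad\|\mathcal AX\|^2=\|X\|^2+2\langle X,L_0\rangle\langle X,S_0\rangle.$$
If $X$ is $4K$-sparse, then $|\langle X,L_0\rangle|\le(2\sqrt K/N)\|X\|\le0.02\|X\|$. If $\operatorname{rank}X\le4r$, duality of the nuclear and spectral norms gives $|\langle X,S_0\rangle|\le2\sqrt{r/K}\,\|X\|\le0.02\|X\|$. Thus (1) holds. However, $\mathcal AL_0=\mathcal AS_0=S_0$, so $(2L_0,S_0)$ and $(L_0,2S_0)$ have the same measurements.

(d) Let $q_1,\dots,q_r$ be the normalized indicator vectors of disjoint sets of size $K$, and put $L=\sum_jq_jq_j^T$. Mixing the $q_j$ by a normalized Hadamard matrix gives singular vectors of $L$ with entries of magnitude at most $(rK)^{-1/2}=\sqrt{\mu_B/N}$. Negating one nonzero row of $L$ preserves this bound and changes exactly $K$ entries. $\blacksquare$

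The operator in (c) also refutes Lemma 3.2 of [15]. That lemma would bound $\langle\mathcal AL_0,\mathcal AS_0\rangle=1$ by $0.04+o(1)$ as $N\to\infty$ with $K$ and $r$ fixed.

## 4 Applications

We check the operator hypotheses of Theorem 3.6 in two standard settings, with $N_1=N_2=N$.

**Gaussian compressive sensing:** Let $\mathcal A$ have independent $\mathcal N(0,1/p)$ entries, and let $\Gamma$ be a standard Gaussian matrix. The matrix deviation inequality [10] states that, for a bounded set $T$ and $u\ge0$, with probability at least $1-2\exp(-u^2)$,
$$\sup_{W\in T}\big|\|\mathcal AW\|-\|W\|\big|\le\frac{C}{\sqrt p}\Big(\mathbb E\sup_{W\in T}|\langle\Gamma,W\rangle|+u\sup_{W\in T}\|W\|\Big).$$
Here and below, $C,C',c$ are positive absolute constants. Take
$$T=\{X+Z:\ \operatorname{rank}X\le4r,\ \|Z\|_0\le4K,\ \|X\|\le1,\ \|Z\|\le1\}.$$
The expectation is at most
$$2\sqrt r\,\mathbb E\|\Gamma\|_{\rm op}+2\sqrt K\,\mathbb E\max_{i,j}|\Gamma_{ij}|=O\big(\sqrt{rN}+\sqrt{K\log N}\big).$$
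So if $p\ge C'(rN+K\log N)$, then $\big|\|\mathcal AW\|^2-\|W\|^2\big|\le0.005$ on $T$ with probability at least $1-2\exp(-cp)$. This gives (1), and polarization with $W=X\pm Z$ gives $\theta_{4K}\le0.005$.

**Robust PCA:** When $\mathcal A$ is the identity, all isometry constants vanish. Algorithm 3 then separates $L$ from any $S$ with $K\le N/(10^4\mu_Br)$, whatever the condition number of $L$.

Identity (9) also gives a direct separation bound. Suppose that the column projection of $X$ has rows of norm at most $\alpha$. Then $X\in\mathcal C_X$, so $Y=X$, and
$$\max_{i,j}|(L-X)_{ij}|^2\le\frac{4\mu_Br}{N}\|L-X\|^2.$$
Only row norms of the singular projections enter the argument. It therefore recovers the separation lemma of [3], with $r$ in place of $r^3$.

## 5 Conclusion

The guarantee stated for SpaRCS fails for two separate reasons. Both updates can claim the same part of the signal, and the two isometry conditions do not control the interaction between the components. When the cross terms are small, one lemma gives the original constants. Flattening, together with a mixed isometry condition and a sparsity bound, gives convergence with no assumption on the iterates.

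Our results concern arbitrary supports and do not explain the experiments in [15] with $K=0.02N^2$. By Proposition 3.2(d), a theorem for that regime needs further assumptions, such as a random support. We leave open whether unmodified SpaRCS converges under such a model.
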